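\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\floatstyle{ruled}
\newfloat{procedure}{htbp}{lop}
\floatname{procedure}{Procedure}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\title{An Arithmetic Approach to Learn Overcomplete Dictionaries with Integer Coefficients: Any Sparsity, Any Dimension, $r$ Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
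We study exact recovery of a dictionary of $r$ unit vectors in $\R^d$ from samples with integer coefficients. We give a deterministic polynomial-time algorithm which, for almost every dictionary in any dimension $d\ge2$, recovers both factors whenever the coefficient matrix has rank $r$. It needs no incoherence, and the coefficients need not be sparse or random. For random $s$-sparse sign vectors it uses $r+O((r/s)\log r)$ samples, which is of optimal order for every $1\le s\le r$. The algorithm is based on lattice reduction and needs the samples to polynomially many bits of precision. The unit-norm condition can be replaced by other nonlinear algebraic constraints, which the algorithm need not know. Without any constraint, such a guarantee is impossible.
\end{abstract}

\section{Introduction}

In dictionary learning one observes $n$ samples, the columns of a matrix $Y$, and looks for the two factors in
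\begin{equation}\label{eq:model}
Y=AX,\qquad A\in\R^{d\times r},\quad X\in\R^{r\times n}.
\end{equation}
The columns of $A$ are the \emph{dictionary elements}, and $X$ holds the \emph{coefficients}. The dictionary is \emph{overcomplete} when $r>d$.

Agarwal, Anandkumar and Netrapalli~\cite{AAN} gave one of the first efficient algorithms for the overcomplete case. Their exact recovery theorem concerns an incoherent dictionary with unit-norm elements, and coefficient vectors consisting of $s$ random signs in random positions. It uses $O(r\log(rd))$ samples and requires $s=O(\min(d^{1/5},r^{1/6}))$. They ask how the conditions relating $s$ to $r$ and $d$ can be improved. Later work has raised $s$ to nearly $d$, at the price of many more samples and a limit on $r$.

We show that for almost every dictionary, efficient exact recovery in this model needs \emph{no} relation among $s$, $r$ and $d$. The reason is an interaction between two assumptions of~\cite{AAN}. Normalizing the dictionary costs nothing when the coefficients are real numbers. When they are integers, normalization is an arithmetic constraint. This constraint determines the factorization and makes it easy to compute.

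\subsection{Summary of Results}

Our main result, Theorem~\ref{thm:main}, assumes that the dictionary has unit-norm elements and is \emph{nonresonant}: its pairwise inner products, together with $1$, are quantitatively independent over $\Q$. This holds for almost every dictionary in dimension $d\ge2$, and for any dictionary after an exponentially small random perturbation. The coefficient matrix is an \emph{arbitrary} integer matrix, possibly chosen with knowledge of $A$. Our algorithm recovers exactly those elements that the linear system~\eqref{eq:model} would determine if $X$ were known. In particular, any $r$ samples with linearly independent coefficient vectors yield both factors.

In the random model of~\cite{AAN}, $r+(2r/s)\log(r/\delta)$ samples then suffice with probability $1-2\delta$ (Theorem~\ref{thm:random}). This is optimal up to a constant factor for all $s$, $r$ and $d$. When $d\to\infty$ and $s/\log r\to\infty$, the statistical and the polynomial-time thresholds are both $(1+o(1))r$. The case $d=2$, $s=r$ separates any number of binary sources using two sensors.

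Theorem~\ref{thm:variety} isolates the property of the sphere that is being used. For elements drawn from rationally parametrized families, a nonlinear polynomial equation of fixed degree suffices, even if it is unknown. If the elements satisfy no equation, recovery for all integer $X$ of full rank is impossible.

These results have a cost. For sign coefficients the algorithm reads about $r^4$ bits of each entry of $Y$, so it tolerates only exponentially small noise. The precision must grow polynomially when $s\gg d$ (Theorem~\ref{thm:random}), but we do not claim that the exponent $4$ is necessary. We also do not cover continuous coefficients or resonant dictionaries, such as orthonormal ones. The earlier methods below do apply in such settings.

\subsection{Related Works}

\paragraph{Dictionary Learning:}
Spielman, Wang and Wright~\cite{SWW} treat square dictionaries with sparsity up to about $\sqrt d$. For incoherent overcomplete dictionaries, clustering and alternating minimization~\cite{AAN,AGM,AAJN,AGMM} reach sparsity at most about $\sqrt d$. Sum-of-squares methods~\cite{BKS,MSS} approach linear sparsity for $r=O(d)$ with polynomially many samples. Novikov and White~\cite{NW} cover uniformly random unit-norm dictionaries with sign coefficients, as in Theorem~\ref{thm:random}. They reach $s=d/\mathrm{polylog}(d)$ with up to about $d^4$ samples, and require $r\le d^2$. Awasthi and Vijayaraghavan~\cite{AV} allow semirandom supports. To our knowledge, no earlier polynomial-time algorithm works with about $r$ samples at all sparsities, or for all integer coefficient matrices of full rank, even when $d=r$.

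\paragraph{Blind Separation of Discrete or Structured Sources:}
Moment methods for overcomplete independent component analysis (ICA)~\cite{DCC,GVX} need independent sources and use tensors whose order grows with $\log r/\log d$. For binary sources and $d\ge r$, one can search in time exponential in $r$~\cite{SHL}, or linearize the equations $x^2=1$ using about $r^2/2$ samples~\cite{vdV,KT}. Behr and Munk~\cite{BM} study identifiability for finite alphabets. Factorizations in which one factor lies on an algebraic variety are studied in~\cite{DD,JLV}. There the structured vectors span a proper subspace, which is then intersected with the variety. An overcomplete dictionary typically spans the whole space.

\paragraph{Connection to Lattice Methods:}
Our basic tool is integer relation detection by the LLL algorithm~\cite{LLL}, in the manner of~\cite{LO,Frieze}. The closest earlier work concerns the \emph{hidden subset sum} problem, a modular version of~\eqref{eq:model} with $d=1$ and binary $X$. Nguyen and Stern~\cite{NS} recover the row space of $X$ by lattice reduction; see also~\cite{NoW}. Our first step is their first step, carried out over the reals. The difficult part is to pass from the row space to the rows. Coron and Gini argue that the method of~\cite{NS} takes exponential time there. They replace it by a heuristic linearization with quadratically many samples~\cite{CG1}, and by a provable statistical method with polynomially many~\cite{CG2}. Our contribution is to do this step from the normalization of $A$, with no further samples and no distributional assumption on $X$.

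Lattice reduction has been applied to lists of monomials before, to find minimal polynomials~\cite{KLL} and for discrete phase retrieval with a known design~\cite{GKZ}. Low-degree lower bounds suggest that finding a sparse vector in a subspace needs about $s^2$ samples in our notation~\cite{MW}, and that ICA needs about $r^2$~\cite{AY}. Zadik et al.~\cite{ZSWB} and Diakonikolas and Kane~\cite{DK} showed that lattice reduction evades such bounds when one discrete direction is hidden among Gaussian ones. Their analyses use the continuity of the other directions, whereas all of our sources are discrete.

\subsection{Overview of Techniques}

\paragraph{Linear relations remove overcompleteness:}
Generic vectors are linearly independent over $\Q$, however many there are. So the integer relations among the samples are the same as those among their coefficient vectors. Finding them lets us select a set $J$ of samples for which $X_J$ is invertible, assuming that $X$ has rank $r$. Then $a_i=Y_Ju_i$, where $u_i$ is the unknown $i$th column of $X_J^{-1}$.

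\paragraph{Quadratic relations reveal the elements:}
The method of~\cite{AAN} thresholds the correlations between samples. We look instead for integer relations among them. With $K=Y_J^\top Y_J$, the condition $\|a_i\|=1$ reads
\[
\ip{u_iu_i^\top}{K}-1=0 .
\]
This is a linear relation with rational coefficients among the entries of $K$ and the number $1$. The key observation is that for a nonresonant dictionary these $r$ relations span all such relations. This holds even for $d=2$, where $K$ has rank two, because the equations that express low rank are not linear. Lattice reduction therefore gives us $\spn\{u_iu_i^\top\}$. Simultaneous diagonalization, as in Jennrich's algorithm~\cite{LRA}, then extracts the $u_i$.

\section{Method and Guarantees}

\paragraph{Notation:}
Throughout, $d,r\ge2$ and $[n]=\{1,\dots,n\}$. The columns of $A$, $X$, $Y$ are $a_i$, $x_j$, $y_j$, and $X_J$ is the submatrix with columns in $J$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\ip{Z}{K}=\tr(Z^\top K)$, and $Z^+$ for the pseudoinverse. With $e_i$ the coordinate vectors and $\col(X)$ the column space, define
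\[
I(X)=\{i\in[r]: e_i\in\col(X)\}.
\]
If $X$ is known, the linear system $Y=AX$ determines $a_i$ exactly when $i\in I(X)$. Running times count bit operations.

\subsection{Arithmetic procedure and its analysis}

\subsubsection{Algorithm}

Algorithm~\ref{alg:main} receives a rational approximation $\wt Y$ of $Y$. It uses Procedure~\ref{proc:rel} to find integer relations, and Procedure~\ref{proc:split} to find the rank-one matrices in a subspace. All of its arithmetic is exact.

\begin{algorithm}[htbp]
\caption{ArithmeticLearn$(\wt Y,H,\epsilon)$}\label{alg:main}
\begin{enumerate}
\item Set $J=\emptyset$. For $j=1,\dots,n$, call Relations$(\wt Y_{J\cup\{j\}},H,\epsilon)$. If it returns nothing, add $j$ to $J$. Otherwise use the returned relation to express column $j$ as a rational combination of the columns in $J$. Collect these expressions in $C\in\Q^{|J|\times n}$, with $C_J$ the identity.
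\item Set $\wt K=\wt Y_J^\top\wt Y_J$. For symmetric $Z$, let $\wt\theta$ be the row vector of the linear form $(z_0,Z)\mapsto z_0+\ip{Z}{\wt K}$ in the coordinates $z_0,(Z_{jl})_{j\le l}$. Let $\wh R$ be the span of the pairs $(z_0,Z)$ returned by Relations$(\wt\theta,H,\epsilon)$.
\item Apply Split to the returned matrices $Z$. For each resulting vector $v$, find $\omega$ with $(-\omega,vv^\top)\in\wh R$, and make $v/\sqrt\omega$ a column of $\wh U$.
\item Return $J$, $\wh U$ and $\wh A=\wt Y_J\wh U$. If $\wh U$ is square, also return $\wh X=\wh U^{-1}C$.
\end{enumerate}
\end{algorithm}

\begin{procedure}
\caption{Relations$(\wt\Theta,H,\epsilon)$, for a rational matrix $\wt\Theta$ with $q$ columns}\label{proc:rel}
\begin{enumerate}
\item Compute an LLL-reduced basis of the lattice $\{(z,\wt\Theta z/\epsilon):z\in\Z^q\}$.
\item Return the $z$-parts of the basis vectors of norm at most $H$.
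\end{enumerate}
\end{procedure}

\begin{procedure}
\caption{Split$(Z_1,\dots,Z_t)$; the output is empty if $t=0$}\label{proc:split}
\begin{enumerate}
\item Write $Z(\lambda)=\sum_l\lambda^{l-1}Z_l$. Find $\lambda\in[t^2]$ such that $Z(\lambda)$ has rank $t$.
\item Find $\mu\in[t^3]$ such that $Z(\mu)Z(\lambda)^+$ has $t$ distinct nonzero eigenvalues.
\item Return a rational eigenvector for each of these eigenvalues.
\end{enumerate}
\end{procedure}

\subsubsection{Assumptions and Main Result}

\paragraph{Assumptions:} Let $L$, $M$ and $H$ be positive integers.
\begin{enumerate}
\item[(A1)] \textbf{Normalization:} $\|a_i\|=1$ for all $i$.
\item[(A2)] \textbf{Nonresonance:} For every nonzero integer vector $w=(w_0,(w_{ij})_{i<j})$,
\begin{equation}\label{eq:nonres}
\Big|w_0+\sum_{i<j}w_{ij}\ip{a_i}{a_j}\Big|\ge(2\|w\|_\infty)^{-L}.
\end{equation}
\item[(A3)] \textbf{Integer Coefficients:} The entries of $X$ are integers in $[-M,M]$.
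\item[(A4)] \textbf{Precision:} With $N=1+\binom{r+1}{2}$ and $\Delta=(rM)^r$,
\[
H\ge2^NN\Delta^2,\qquad \epsilon=H^{-3L-2},\qquad \nu:=\max_j\|\wt y_j-y_j\|\le H^{-3L-3}.
\]
\end{enumerate}

Rational coefficients with a known common denominator reduce to (A3). The errors in (A4) may be adversarial. With the smallest $H$, the assumption asks for $O(Lr(r+\log M))$ bits of precision. Only an upper bound on $r$ is needed to choose $H$.

Assumption (A2) replaces incoherence. It allows elements to be nearly parallel, and it typically holds with $L=O(r^2+\log d)$.

\begin{proposition}[Almost every dictionary is nonresonant]\label{prop:generic}
Let $a_1,\dots,a_r$ be independent, each with density at most $\rho$ with respect to the uniform probability measure on the unit sphere. For $\delta\in(0,1)$, with probability at least $1-\delta$, (A2) holds with
\[
L=4\big\lceil r^2+2+\log_2(\rho\sqrt d/\delta)\big\rceil .
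\]
\end{proposition}

For example, take any unit-norm dictionary and move each element to a uniformly random point of the sphere within distance $\sigma\le1$. Then $\rho\le(3/\sigma)^d$, so $L$ is polynomial even for exponentially small $\sigma$.

\paragraph{Main Result:} The following guarantee is deterministic.

\begin{theorem}[Exact recovery for arbitrary integer coefficients]\label{thm:main}
Under (A1)--(A4), Algorithm~\ref{alg:main} runs in time polynomial in $L$, $\log H$ and the bit length of $\wt Y$. The columns of $Y_J\wh U$ are exactly the elements $a_i$, $i\in I(X)$, up to sign and order. The columns of $\wh A$ are within $r\Delta\nu$ of them. If $X$ has rank $r$, then for some signed permutation matrix $\Pi$,
\[
Y_J\wh U=A\Pi\qquad\text{and}\qquad\wh X=\Pi^{-1}X .
\]
\end{theorem}

\paragraph{Remark:}
Some condition like (A2) is needed. If $\ip{a_1}{a_2}=1/2$, then $a_1-a_2$ is a unit vector. So $Y=[a_1|a_2]$ has two inequivalent factorizations with unit-norm elements and invertible integer coefficients. For orthonormal $A$ and unimodular $X$, the task is the lattice isomorphism problem for $\Z^r$~\cite{DvW}, and our method says nothing about it.

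\subsection{Optimal sample complexity for sign coefficients}

We now specialize to the coefficient model of~\cite{AAN}. Recovery is always meant up to a signed permutation.

\begin{enumerate}
\item[(B1)] \textbf{Random Model:} $A$ is distributed as in Proposition~\ref{prop:generic}. The columns of $X$ are independent of each other and of $A$. Each has a uniformly random support of size $s$, on which its entries are independent uniform signs.
\end{enumerate}

\begin{theorem}[Sample complexity and precision]\label{thm:random}
Assume (B1), with any $d,r\ge2$ and $1\le s\le r$.
\begin{enumerate}
\item[(i)] If $n\ge r+\frac{2r}{s}\log\frac r\delta$, then with probability at least $1-2\delta$, Algorithm~\ref{alg:main} recovers $A$ and $X$ as in Theorem~\ref{thm:main}. It runs in polynomial time and needs $O(r^4+r^2\log(\rho d/\delta))$ bits of each entry of $Y$.
\item[(ii)] Consider any estimator that is given both $Y$ and $X$ exactly. If $n<r(1-1/d)$, it recovers $A$ with probability zero. For $s<r$ and any $n$, it does so with probability at most $r^{-1}(1-s/r)^{-n}$.
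\item[(iii)] Let $n\ge r$. Round the entries of $Y$ to multiples of $2^{-b}$, where $b$ is an integer with $0\le b<(s-\log_2(4r))/d-\log_2(3s)$. Then any estimator, even one given $A$, recovers $X$ with probability at most $2^{-n}$.
\end{enumerate}
\end{theorem}

\paragraph{Remark:}
If $s\le\log r$ and $n\le\frac{r}{4s}\log r$, the second bound in (ii) is at most $r^{-1/2}$. So the sample complexity is $\Theta(r+(r/s)\log r)$ in all cases, with or without a restriction to polynomial time.

\subsection{Dictionaries with other algebraic structure}

\subsubsection{Algorithm}

Algorithm~\ref{alg:variety} searches for all polynomial relations of degree at most $k$ among the entries of $Y_J$. It is not told which equations the elements satisfy.

\begin{algorithm}[htbp]
\caption{AlgebraicLearn$(\wt Y,k,H,\epsilon)$}\label{alg:variety}
\begin{enumerate}
\item Compute $J$ and $C$ as in Algorithm~\ref{alg:main}.
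\item Let $\wt\theta$ list the values of all monomials of degree at most $k$ in the entries of $\wt Y_J$. View each vector returned by Relations$(\wt\theta,H,\epsilon)$ as a polynomial $P$ in a $d\times|J|$ matrix variable $T$.
\item For each $P$ and all indices $\alpha_1,\dots,\alpha_k$ and $j_3,\dots,j_k$, form the matrix
\[
\big(\partial^kP/\partial T_{\alpha_1j_1}\cdots\partial T_{\alpha_kj_k}\big)_{j_1,j_2}.
\]
Apply Split to a basis of the span of these matrices. Its outputs are the columns of $\wh U$.
\item Return the output as in Algorithm~\ref{alg:main}.
\end{enumerate}
\end{algorithm}

\subsubsection{Exact recovery under a nonlinear constraint}

\begin{enumerate}
\item[(C1)] \textbf{Parametrized Elements:} $a_i=\phi_i(\xi_i)/\psi_i(\xi_i)$ with $\xi_i\in[-1,1]^p$. Here $\phi_i$ is a vector of $d$ integer polynomials, and $\psi_i$ is an integer polynomial that is at least $1$ on the cube. Each polynomial has degree at most $D\ge1$, and the absolute values of its coefficients sum to at most $Q$. The $rp$ parameters are independent, with densities at most $\rho\ge1$. Let $\Vc_i$ be the image of the cube under $\phi_i/\psi_i$.
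\item[(C2)] \textbf{Least Degree:} $k\ge2$, and no nonzero polynomial of degree less than $k$ vanishes on any $\Vc_i$. We call $i$ \emph{constrained} if some polynomial of degree $k$ vanishes on $\Vc_i$.
\end{enumerate}

Examples with $k=2$ include separable elements (rank-one matrices with at least two rows and columns) and Vandermonde elements $(\xi,\xi^2,\dots,\xi^d)$. Neither family is normalized.

\begin{theorem}[Algebraic constraints are sufficient and necessary]\label{thm:variety}
Assume (C1).
\begin{enumerate}
\item[(i)] Suppose (C2) holds for a fixed $k$. There are explicit $H$, $\epsilon$ and $\nu_0$, of bit length polynomial in $d$, $r$, $D$ and $\log(QM\rho/\delta)$, for which the following holds with probability at least $1-\delta$. For every $X$ satisfying (A3) and every $\wt Y$ with $\nu\le\nu_0$, Algorithm~\ref{alg:variety} runs in polynomial time. The columns of $Y_J\wh U$ are nonzero multiples of the elements $a_i$, one for each constrained $i\in I(X)$. If every $i$ is constrained and $X$ has rank $r$, then $\wh X=X$ up to permutation and scaling of rows.
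\item[(ii)] Suppose that no nonzero polynomial of any degree vanishes on any $\Vc_i$. For every $\gamma>0$ there are invertible integer matrices $X,X'$, not related by permutation and scaling of rows, such that the laws of $AX$ and $AX'$ are within $\gamma$ in total variation.
\end{enumerate}
\end{theorem}

\paragraph{Remark:}
Part (i) allows large noise on an unknown subset of the samples. Suppose these samples receive independent noise vectors, uniform on a cube of rational side length. Regard each noise vector as an extra unconstrained element used by one sample. Every constrained element is still recovered if the coefficient vectors of the clean samples have rank $r$, however small a fraction of the data they form.

\section{Proofs of main results}

We first state what the two procedures achieve, and then identify the relations that they find. Proofs of the supporting lemmas and of Proposition~\ref{prop:generic} are in Appendix~\ref{app}.

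\subsection{Correctness of Procedures~\ref{proc:rel} and~\ref{proc:split}}

\begin{lemma}[Finding a space of relations]\label{lem:rel}
Let $\Theta$ be a real matrix with $q$ columns and $\|\wt\Theta-\Theta\|\le\epsilon$. Let $R\subseteq\ker\Theta$ be a subspace spanned by integer vectors of norm at most $2^{-q}H$. Suppose that $\|\Theta z\|>2\epsilon H$ for every integer vector $z\notin R$ with $\|z\|\le H$. Then Procedure~\ref{proc:rel} returns a basis of $R$ in polynomial time.
\end{lemma}

\begin{lemma}[Finding the rank-one matrices]\label{lem:split}
Let $u_1,\dots,u_t$ be linearly independent rational vectors. Given a rational basis of $\spn\{u_iu_i^\top\}$, Procedure~\ref{proc:split} returns one nonzero rational multiple of each $u_i$, in polynomial time.
\end{lemma}

\subsection{Relations among the correlations}

The next lemma is the only place where (A2) is used.

\begin{lemma}[Gap between relations and non-relations]\label{lem:gap}
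Assume (A1), (A2) and (A4). Let $W\in\Z^{r\times r}$ be symmetric and $z_0\in\Z$, with $|z_0|$ and all $|W_{ij}|$ at most $4r^2M^2H^2$. If $W$ is diagonal and $z_0=-\tr W$, then $z_0+\ip{W}{A^\top A}=0$. In every other case,
\[
|z_0+\ip{W}{A^\top A}|\ge H^{-3L}.
\]
\end{lemma}

\begin{proof}
By (A1),
\begin{equation}\label{eq:expand}
z_0+\ip{W}{A^\top A}=(z_0+\tr W)+\sum_{i<j}2W_{ij}\ip{a_i}{a_j}.
\end{equation}
The integer vector $w$ of coefficients on the right is zero exactly in the first case. Since $H\ge64(rM)^4$, we have $2\|w\|_\infty\le8(r+1)r^2M^2H^2\le H^3$. Now apply~\eqref{eq:nonres}.
\end{proof}

Suppose that the columns of $X_J$ form a basis of $\col(X)$. For $i\in I(X)$, let $u_i$ be the unique vector with
\begin{equation}\label{eq:ui}
X_Ju_i=e_i .
\end{equation}
These vectors are rational and linearly independent, and $Y_Ju_i=a_i$. Every minor of $X$ has absolute value at most $\Delta$. Let $\kappa$ be a nonzero maximal minor of $X_J$. Cramer's rule shows that
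\begin{equation}\label{eq:cramer}
\kappa u_i\text{ is an integer vector},\qquad\|\kappa u_i\|_\infty\le\Delta,\qquad1\le|\kappa|\le\Delta .
\end{equation}

\begin{lemma}[Structure of the relations]\label{lem:structure}
Let $R$ be the space of pairs $(z_0,Z)$, with $Z$ symmetric, such that $W=X_JZX_J^\top$ is diagonal and $z_0=-\tr W$. Then the pairs $(-1,u_iu_i^\top)$, $i\in I(X)$, form a basis of $R$.
\end{lemma}

\begin{proof}
These pairs are linearly independent, and they lie in $R$ by~\eqref{eq:ui}. Conversely, let $(z_0,Z)\in R$. Then $W_{ii}e_i=We_i\in\col(X)$, so $W_{ii}=0$ unless $i\in I(X)$. Hence
\[
X_JZX_J^\top=\sum_{i\in I(X)}W_{ii}e_ie_i^\top=X_J\Big(\sum_{i\in I(X)}W_{ii}u_iu_i^\top\Big)X_J^\top .
\]
As $X_J$ has a left inverse, $(z_0,Z)=\sum_{i\in I(X)}W_{ii}\,(-1,u_iu_i^\top)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We follow the steps of Algorithm~\ref{alg:main}. Each lattice has rank $q\le N$, so $2^{-q}H\ge N\Delta^2$. Also $H^{-3L}>2\epsilon H$ and $H\nu\le\epsilon$.

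\paragraph{Step 1.}
We show by induction that the columns of $X_J$ are a basis for the span of the columns examined so far. Put $J'=J\cup\{j\}$, and apply Lemma~\ref{lem:rel} with $\Theta=Y_{J'}$ and $R=\ker X_{J'}$. We have $\|\wt\Theta-\Theta\|\le\sqrt{r+1}\,\nu\le\epsilon$. The space $R$ has dimension at most one. If it is nonzero, Cramer's rule gives an integer generator of norm at most $\sqrt{r+1}\,\Delta\le N\Delta^2$.

Let $z\notin R$ be an integer vector with $\|z\|\le H$. Then $v=X_{J'}z$ is a nonzero integer vector with $\|v\|_\infty\le2rMH$. Lemma~\ref{lem:gap}, with $W=vv^\top$ and $z_0=0$, gives $\|Av\|^2\ge H^{-3L}$. Hence $\|\Theta z\|=\|Av\|>2\epsilon H$.

So the procedure returns a basis of $\ker X_{J'}$. The index $j$ is added exactly when $x_j\notin\col(X_J)$. Otherwise the returned relation expresses $x_j$ in terms of $X_J$. At the end, $X_J$ is a basis of $\col(X)$ and $X=X_JC$.

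\paragraph{Step 2.}
Let $K=Y_J^\top Y_J$, and let $\theta$ be the exact version of $\wt\theta$. For $z=(z_0,Z)$,
\[
\theta z=z_0+\ip{Z}{K}=z_0+\ip{X_JZX_J^\top}{A^\top A}.
\]
We apply Lemma~\ref{lem:rel} with $\Theta=\theta$ and the space $R$ of Lemma~\ref{lem:structure}, which lies in $\ker\theta$ by~\eqref{eq:expand}. Since $\|y_j\|\le rM$, the entries of $\wt K-K$ are at most $3rM\nu$ in absolute value. So $\|\wt\theta-\theta\|\le6\sqrt N\,rM\nu\le\epsilon$. By~\eqref{eq:cramer}, $R$ is spanned by the integer vectors $\kappa^2(-1,u_iu_i^\top)$, which have norm at most $N\Delta^2$.

If $z\notin R$ is an integer vector with $\|z\|\le H$, the entries of $X_JZX_J^\top$ are at most $r^2M^2H$ in absolute value. Lemma~\ref{lem:gap} then gives $|\theta z|\ge H^{-3L}>2\epsilon H$. Thus the procedure returns a basis of $R$.

\paragraph{Steps 3 and 4.}
The matrices $u_iu_i^\top$ are linearly independent. So the map $(z_0,Z)\mapsto Z$ is injective on $R$, and the returned matrices are a basis of $\spn\{u_iu_i^\top:i\in I(X)\}$. By Lemma~\ref{lem:split}, we obtain for each $i\in I(X)$ a vector $v=cu_i$ with $c\in\Q\setminus\{0\}$. The only $\omega$ with $(-\omega,vv^\top)\in R$ is $c^2$. Its square root is rational, and $v/\sqrt\omega=\pm u_i$.

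Now $Y_Ju_i=a_i$, and $\|\wt Y_Ju_i-a_i\|\le\|u_i\|_1\nu\le r\Delta\nu$. If $X$ has rank $r$, then $\Pi=X_J\wh U$ is a signed permutation matrix. Hence $Y_J\wh U=A\Pi$ and $\wh X=\Pi^{-1}X_JC=\Pi^{-1}X$.

The algorithm makes $n+1$ calls to Relations and one call to Split, all on inputs of polynomial length. The rest is rational linear algebra. \qed

\subsection{Proof of Theorem~\ref{thm:random}}

\begin{lemma}[Rank of the coefficient matrix]\label{lem:rank}
Under (B1), if $n\ge r+\frac{2r}{s}\log\frac r\delta$, then $X$ has rank $r$ with probability at least $1-\delta$.
\end{lemma}

Part (i) follows from this lemma, Proposition~\ref{prop:generic}, and Theorem~\ref{thm:main} with $M=1$ and $\log H=O(r^2)$. For the other parts we condition on any internal randomness of the estimator.

For the first claim of (ii), fix $X$. The map $A\mapsto AX$ is real-analytic on a product of spheres, which is connected and has dimension $r(d-1)>dn$. Outside a closed null set its differential has constant rank, at most $dn$. There the map is locally a coordinate projection with fibers of positive dimension. The set of dictionaries on which the estimator succeeds meets each fiber in at most $2^rr!$ points. By Fubini's theorem it is a null set.

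For the second claim, let $B$ be the number of zero rows of $X$, so that $\mathbb EB=r(1-s/r)^n$. Two given rows are both zero with probability
\[
\Big(\frac{(r-s)(r-s-1)}{r(r-1)}\Big)^n\le(1-s/r)^{2n}.
\]
So $\operatorname{Var}B\le\mathbb EB$, and Chebyshev's inequality gives $\Pbb[B=0]\le1/\mathbb EB$. Given an $X$ whose $i$th row is zero, $a_i$ is independent of $Y$ and has no point masses. It is then recovered with probability zero.

For (iii), condition on $A$. The matrix $X$ is uniform on a set of size at least $2^{sn}$. The entries of $Y$ lie in $[-s,s]$, so the rounded matrix takes at most $(3s2^b)^{dn}$ values. For each value, the estimate is correct for at most $2^rr!\le(2r)^n$ matrices $X$. The success probability is therefore at most $\big(2r(3s2^b)^d2^{-s}\big)^n\le2^{-n}$. \qed

\subsection{Proof of Theorem~\ref{thm:variety}}

Two lemmas take the place of Lemma~\ref{lem:structure} and Proposition~\ref{prop:generic}.

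\begin{lemma}[Structure of polynomial relations]\label{lem:poly}
Assume (C2), and let the columns of $X_J$ be a basis of $\col(X)$. Let $R$ be the space of polynomials $P$ of degree at most $k$ such that $P(AX_J)=0$ for all $A\in\Vc_1\times\dots\times\Vc_r$. Then $R$ consists exactly of the polynomials
\begin{equation}\label{eq:poly}
P(T)=\sum_{i\in I(X)}f_i(Tu_i),
\end{equation}
where $f_i$ has degree at most $k$ and vanishes on $\Vc_i$.
\end{lemma}

\begin{lemma}[Small values of integer polynomials]\label{lem:small}
Let $f$ be a nonzero integer polynomial of total degree at most $g$, in independent real variables with densities at most $\rho$. Then $\Pbb[|f|<\tau^g]\le2g\rho\tau$ for $0<\tau\le1$.
\end{lemma}

\paragraph{Choice of parameters.}
Write $\|\cdot\|_1$ for the sum of the absolute values of the coefficients of a polynomial. This norm is submultiplicative. Let $S$ be a polynomial of degree at most $k$ in the entries of $A$, and put
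\[
S^*=S(\phi_1/\psi_1,\dots,\phi_r/\psi_r)\prod_i\psi_i^k .
\]
This is a polynomial in the parameters, of degree at most $g=rkD$, with $\|S^*\|_1\le Q^{rk}\|S\|_1$. It is zero exactly when $S$ vanishes on $\prod_i\Vc_i$. We may take $Q$, $\rho$ and $1/\delta$ to be integers. Set
\begin{gather*}
N'=\binom{dr+k}{k},\qquad F=(rM)^kQ^{rk},\qquad H=2^{N'}N'(N'F)^{N'},\\
\tau=\frac{\delta}{2g\rho(3H^2)^{N'}},\qquad\epsilon=\frac{\tau^g}{3HQ^{rk}},\qquad\nu_0=\frac{\epsilon}{N'k(2rMQ)^k}.
\end{gather*}
All of these have polynomial bit length for fixed $k$.

There are at most $(3H^2)^{N'}$ integer polynomials $S$ of degree at most $k$ with $\|S\|_1\le H^2$. By Lemma~\ref{lem:small} and a union bound, with probability at least $1-\delta$, every such $S$ with $S^*\ne0$ satisfies
\begin{equation}\label{eq:event}
|S(A)|\ge\tau^gQ^{-rk}=3\epsilon H .
\end{equation}
This event does not involve $X$, and we assume that it holds. The entries of $Y$ are at most $rMQ$ in absolute value. So $\nu\le\nu_0$ ensures $\|\wt\Theta-\Theta\|\le\epsilon$ in every call to Relations.

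\paragraph{Proof of (i).}
Step 1 is analyzed as in Theorem~\ref{thm:main}, except for the lower bound on $\|Av\|$. For that, let $S$ be the first coordinate of $Av$. Then $\|S\|_1=\|v\|_1\le2r^2MH\le H^2$. Also $S^*\ne0$, since by (C2) the first coordinate is nonconstant on each $\Vc_i$. So~\eqref{eq:event} applies.

In Step 2, take $R$ from Lemma~\ref{lem:poly}. For a polynomial $P$, put $S_P(A)=P(AX_J)$, so that $\|S_P\|_1\le(rM)^k\|P\|_1$. The space $R$ is the kernel of $P\mapsto S_P^*$. This map has an integer matrix with at most $N'$ columns and entries bounded by $F$. By Cramer's rule, $R$ is spanned by integer vectors of norm at most $N'(N'F)^{N'}=2^{-N'}H$. If $P\notin R$ has an integer coefficient vector of norm at most $H$, then $\|S_P\|_1\le H^2$. Hence $|P(Y_J)|\ge3\epsilon H$ by~\eqref{eq:event}. Lemma~\ref{lem:rel} shows that Step 2 returns a basis of $R$.

For $P$ as in~\eqref{eq:poly}, the matrices formed in Step 3 are
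\[
\sum_{i\in I(X)}(\partial_{\alpha_1}\cdots\partial_{\alpha_k}f_i)\,(u_i)_{j_3}\cdots(u_i)_{j_k}\;u_iu_i^\top .
\]
Only constrained indices contribute. For a constrained $i\in I(X)$, take $P(T)=f_i(Tu_i)$ with $f_i\ne0$. Then one of these matrices is a nonzero multiple of $u_iu_i^\top$. The matrices depend linearly on $P$, so those formed from a basis of $R$ span exactly
\[
\spn\{u_iu_i^\top:i\in I(X)\text{ constrained}\}.
\]
Lemma~\ref{lem:split} gives the vectors $u_i$ up to scale. The claims follow from $Y_Ju_i=a_i$, $X_Ju_i=e_i$ and $X=X_JC$.

\paragraph{Proof of (ii).}
The coordinates of $\phi_i/\psi_i$ are algebraically independent. By the Jacobian criterion, their differential has rank $d$ almost everywhere. So $A$ has a density $h$ on $\R^{d\times r}$. For an integer $m\ge1$, put $G_m=I+e_1e_2^\top/m$. The matrix $AG_m$ has density $h(\,\cdot\,G_m^{-1})$. This tends to $h$ in $L^1$ as $m\to\infty$, as one sees by approximating $h$ with continuous functions of compact support. Take $X=mI$ and $X'=mG_m$ for large $m$. \qed

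\section{Discussion and Conclusion}

For a generic unit-norm dictionary with integer coefficients, everything that the linear system $Y=AX$ reveals about $A$ when $X$ is known can be computed efficiently without $X$. Sparsity, incoherence and randomness of the coefficients are not needed for exact recovery in this model. In particular, the noiseless model of~\cite{AAN} with a random dictionary has no gap between its statistical and computational sample complexity, beyond a constant factor. A hardness result for dictionary learning must therefore use noise, limited precision, continuous coefficients, unknown norms or a resonant dictionary.

We leave three questions open. The first is the precision needed at the optimal sample size. For dense signs and constant $d$, our bounds are $\Omega(r)$ and $O(r^4)$ bits. The second is whether efficient recovery is possible for $r(1-1/d)<n<r$, where parameter counting does not forbid it. The third is whether orthonormal dictionaries with dense sign coefficients can be learned efficiently from far fewer than $r^2$ samples.

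\appendix

\section{Proofs for the arithmetic analysis}\label{app}

\subsection{Proofs of Lemmas~\ref{lem:rel} and~\ref{lem:split}}

We use the following form of the LLL guarantee.

\begin{theorem}[Propositions 1.12 and 1.26 of~\cite{LLL}]\label{thm:lll}
Given a rational basis of a lattice of rank $q$, one can compute in polynomial time a reduced basis $b_1,\dots,b_q$. For any linearly independent lattice vectors $v_1,\dots,v_t$ and any $j\le t$, it satisfies $\|b_j\|\le2^{(q-1)/2}\max_i\|v_i\|$.
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:rel}]
For $z\in R$ we have $\|\wt\Theta z\|\le\epsilon\|z\|$. So the lattice contains $\dim R$ linearly independent vectors of norm at most $\sqrt2\cdot2^{-q}H$. By Theorem~\ref{thm:lll}, at least $\dim R$ vectors of the reduced basis have norm at most $H$.

Conversely, suppose that $(z,\wt\Theta z/\epsilon)$ has norm at most $H$. Then $\|z\|\le H$ and $\|\Theta z\|\le\|\wt\Theta z\|+\epsilon\|z\|\le2\epsilon H$, so $z\in R$. The returned vectors are thus linearly independent members of $R$, and there are at least $\dim R$ of them.
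\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Let $U=[u_1|\cdots|u_t]$. Then $Z(\lambda)=U\diag(p_i(\lambda))U^\top$ for rational polynomials $p_i$ of degree less than $t$. Their coefficients form a change-of-basis matrix, so the $p_i$ are linearly independent. Together they have at most $t(t-1)$ roots. Hence some $\lambda\in[t^2]$ has all $p_i(\lambda)\ne0$, which is equivalent to $Z(\lambda)$ having rank $t$. For this $\lambda$,
\[
Z(\mu)Z(\lambda)^+=U\diag\big(p_i(\mu)/p_i(\lambda)\big)U^+ .
\]
The polynomials $p_i(\cdot)/p_i(\lambda)$ and their pairwise differences are nonzero. They have at most $(t-1)\big(t+\binom t2\big)<t^3$ roots in all, so a suitable $\mu$ exists. The nonzero eigenvalues are then simple and rational, with eigenvectors $u_i$. They are found by factoring the characteristic polynomial over $\Q$, which takes polynomial time~\cite{LLL}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:generic}}

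We first show that for $a$ uniform on the sphere, a unit vector $v$, $c\in\R$ and $t>0$,
\begin{equation}\label{eq:slab}
\Pbb\big[|\ip av-c|\le t\big]\le\sqrt{dt}.
\end{equation}
We may assume $t\le1$. For $d\ge3$, the density of $\ip av$ is at most $\sqrt{d/(2\pi)}$, which gives~\eqref{eq:slab}. For $d=2$, the density $1/(\pi\sqrt{1-x^2})$ is convex. So an interval of length $2t$ has the most mass at an end of $[-1,1]$, where its mass is $\frac2\pi\arcsin\sqrt t\le\sqrt t$.

Each $a_i$ therefore satisfies~\eqref{eq:slab} with right side $\beta\sqrt t$, where $\beta=\rho\sqrt d\ge1$.

Fix a nonzero integer vector $w$, and let $\ell_w$ be the expression inside the absolute value in~\eqref{eq:nonres}. If all $w_{ij}$ vanish, then $|\ell_w|\ge1$. Otherwise relabel so that $w_{12}\ne0$, and write
\[
\ell_w=\ip{a_1}{v}+c,\qquad v=w_{12}a_2+\sum_{j>2}w_{1j}a_j,
\]
where $c$ and $v$ do not depend on $a_1$. Since $|w_{12}|\ge1$, the bound for the first coordinate of $a_2$ gives $\Pbb[\|v\|\le t]\le\beta\sqrt t$. Conditionally on $a_2,\dots,a_r$ with $\|v\|>t$, the bound for $a_1$ shows that $|\ell_w|\le t^2$ has probability at most $\beta\sqrt t$. Hence $\Pbb[|\ell_w|\le\eta]\le2\beta\eta^{1/4}$ for all $\eta>0$.

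The vector $w$ has $1+\binom r2\le r^2/2$ coordinates. So at most $(2h+1)^{r^2/2}\le(2h)^{r^2}$ vectors have $\|w\|_\infty=h$. The probability that (A2) fails is at most
\[
\sum_{h\ge1}(2h)^{r^2}\cdot2\beta(2h)^{-L/4}\le2\delta\sum_{h\ge1}(2h)^{-2}<\delta . \tag*{\qedsymbol}
\]

\subsection{Proof of Lemma~\ref{lem:poly}}

Every polynomial of the form~\eqref{eq:poly} lies in $R$, because $AX_Ju_i=a_i$. Conversely, let $P\in R$, and regard $S(A)=P(AX_J)$ as a polynomial in free vector variables $a_1,\dots,a_r$.

We first separate the variables. Choose points $b_i\in\Vc_i$, and let $f_i(a_i)$ be obtained from $S$ by setting $a_j=b_j$ for all $j\ne i$. Then $f_i$ vanishes on $\Vc_i$. Expand $S$ in the coordinates of the vectors $a_i-b_i$. Its constant term is zero, and $f_i$ collects the monomials that involve only $a_i-b_i$. So each monomial of $S'=S-\sum_if_i$ involves at least two of these vectors. It follows that $S'$ has degree at most $k-1$ in each $a_i$.

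The polynomial $S'$ vanishes on $\Vc_1\times\dots\times\Vc_r$. Fix $a_j\in\Vc_j$ for $j\ge2$. By (C2), the resulting polynomial in $a_1$ is zero. So $S'$ vanishes on $\R^d\times\Vc_2\times\dots\times\Vc_r$. Repeating this for each factor gives $S'=0$, that is,
\begin{equation}\label{eq:separate}
P(AX_J)=\sum_{i=1}^rf_i(a_i)\qquad\text{for all }A\in\R^{d\times r}.
\end{equation}

Next we show that $f_i=0$ for $i\notin I(X)$. For such an $i$, there is a vector $v$ orthogonal to $\col(X)$ with $v_i\ne0$. For any $w\in\R^d$, the left side of~\eqref{eq:separate} is constant along the direction $wv^\top$. Differentiating gives $\sum_jv_j\,\partial_wf_j(a_j)=0$. The terms depend on disjoint variables, so each is constant. Hence $f_i$ has degree at most $1<k$, and (C2) forces $f_i=0$.

Finally, $a_i=AX_Ju_i$ for $i\in I(X)$, and the map $A\mapsto AX_J$ is onto $\R^{d\times|J|}$. So~\eqref{eq:separate} gives~\eqref{eq:poly}. \qed

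\subsection{Auxiliary Results}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
Let $V\subset\R^r$ be a subspace of codimension $c\ge1$. There is a set $\Gamma$ of $c$ coordinates that are determined, on $V$, by the other coordinates. Let $x$ be a new column with support $\Omega$. Conditioning on $\Omega$ and on the signs outside $\Gamma$ gives
\[
\Pbb[x\in V]\le\mathbb E\,2^{-|\Omega\cap\Gamma|}\le\Big(1-\frac{c}{2r}\Big)^s\le e^{-sc/(2r)} .
\]
The middle step is Maclaurin's inequality, applied to $c$ numbers equal to $1/2$ and $r-c$ numbers equal to $1$.

Draw columns until the rank is $r$. Let $E_1,\dots,E_r$ be independent standard exponential variables. Given the past, the number of columns that fail to raise the rank at codimension $c$ is stochastically dominated by $2rE_c/(sc)$. So the total number drawn is dominated by $r+\frac{2r}{s}\sum_{c=1}^rE_c/c$. The sum $\sum_cE_c/c$ has the law of the maximum of $r$ independent standard exponentials. It exceeds $\log(r/\delta)$ with probability at most $\delta$.
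\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
We use induction on the number of variables. With no variables, $|f|\ge1$. Otherwise let $l$ be the degree of $f$ in its first variable $\xi$, and let $f_0$ be the coefficient of $\xi^l$. This is a nonzero integer polynomial of degree at most $g-l$ in the other variables. By induction, $|f_0|\ge\tau^{g-l}$ except with probability $2(g-l)\rho\tau$.

Condition on values of the other variables for which this bound holds. Except with probability $2l\rho\tau$, the variable $\xi$ is at distance at least $\tau$ from all $l$ complex roots of $f$. In that case $|f|\ge|f_0|\tau^l\ge\tau^g$.
\end{proof}

\end{document}
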